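\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{The Trade-off between Outcome Regression and Treatment Effect Rates for All Priors That Ignore the Exposure Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian analyses of multivariate, continuous exposures usually place a prior on the outcome regression alone, and support it with a posterior contraction rate for that regression. We show that such a guarantee limits what the posterior can learn about the causal effect, whatever the prior. Suppose that there are $p$ covariates, the prognostic function is $\alpha$-smooth, and the exposure density is $\beta$-smooth in the covariates. If a prior does not depend on the exposures and its posterior contracts at rate $\epsilon_n$ for the regression, then it cannot contract faster than $(n\epsilon_n^2)^{-(\alpha+\beta)/p}$ for the treatment effect, up to logarithms. A matching upper bound gives the exact frontier of rate exponents when the exposure density is only assumed to be bounded above and below, and also when the effect is sufficiently smooth. A prior that uses the observed exposures passes this frontier without estimating their density. We also exhibit distributions under which a SoftBART posterior becomes certain of the wrong sign for the average effect and assigns all variable importance to a covariate that modifies nothing, while the exposure-dependent prior gets both right.
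\end{abstract}

\section{Introduction}

Studies of environmental mixtures ask how several pollutants jointly affect health, and which characteristics of a population make that effect stronger. Shin et al.\ (2024) gave a Bayesian framework for both questions. They split the outcome regression into a prognostic function, an exposure effect and interactions, regularize the parts separately, and summarize heterogeneity by multivariate treatment effect variable importance measures (MTE-VIM). The conditional density of many exposures is hard to estimate, so they leave it out. Their theoretical support is a near-minimax contraction rate for the whole regression, which is the rate of its hardest component. One would like to know more than this. If the effect is much simpler than the prognostic function, can a well-designed outcome prior learn it at its own, faster rate? And can the posterior ranking of effect modifiers be trusted whenever the data suffice to determine it?

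These questions belong to a long debate on whether a Bayesian may ignore the propensity score. Robins and Ritov (1997) showed that, without smoothness, procedures that ignore a known propensity score are not uniformly consistent. In smooth models the evidence comes mostly from particular procedures. Rice (1986) showed that partial splines may have to be undersmoothed to estimate a linear coefficient well. Castillo (2012) exhibited semiparametric bias under Gaussian process priors. Hahn et al.\ (2018, 2020) described regularization-induced confounding, and Linero (2024) analyzed it for ridge, spike-and-slab and Gaussian process priors. McGrath and Mukherjee (2022) proved that estimators built from wavelet projections must depart from prediction-optimal tuning at low regularity. Remedies that use an exposure model are given by Ray and van der Vaart (2020), Walker (2023) and Breunig, Liu and Yu (2025).

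The closest general results concern the plug-in property (Bickel and Ritov, 2003). In the white noise model, Ritov et al.\ (2014, Theorem 4.3) showed that any Bayes estimator is suboptimal for some linear functional; see also Ritov (2025). There the functional is chosen after the prior, and the data carry no information about it. Here the estimand is fixed, and the exposures that determine the direction of confounding are observed and enter the likelihood. These results therefore leave open whether some prior, perhaps a hierarchical or highly non-Gaussian one, avoids the problem. Minimax theory for heterogeneous effects (Kennedy et al., 2024; Liu and Neykov, 2026) cannot decide this, since it does not separate posteriors from other procedures.

We prove that no such prior exists, and we quantify the loss. Theorem~\ref{thm:lower} bounds the effect rate from below in terms of the regression rate, for every prior that does not depend on the exposures or outcomes. It assumes no prior mass, entropy or independence condition. Theorem~\ref{thm:upper} shows that the bound is attained, and that an exposure-dependent prior does polynomially better. Theorem~\ref{thm:vim} shows how the loss affects the MTE-VIM under the prior analyzed by Shin et al.\ (2024). To our knowledge, Theorem~\ref{thm:lower} is the first rate trade-off of this kind over all such priors in H\"older models. Its proof compares the posteriors from two data sets that have the same covariates and outcomes, nearly the same exposures, and opposite causal effects.

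\section{Estimands of Interest}

We observe an i.i.d.\ sample $\cD=\{(Y_i,X_i,W_i)\}_{i=1}^n$, with covariates $X_i\in[0,1]^p$, exposures $W_i\in[0,1]^q$, and
\[
Y_i=\mu^*(X_i,W_i)+e_i ,
\]
where $e_i\sim N(0,1)$ is independent of $(X_i,W_i)$. Under SUTVA, positivity and unconfoundedness, $\mu^*(x,w)=\E\{Y(w)\mid X=x\}$. We split any bounded function $\mu$ into a prognostic part and an effect,
\[
f_\mu(x)=\int\mu(x,w)\,dw,\qquad \tau_\mu(x,w)=\mu(x,w)-f_\mu(x),
\]
and write $f^*$ and $\tau^*$ for the parts of $\mu^*$.

Fix $\alpha,\gamma>0$, $\beta\ge0$ and $B\ge2$. Let $\|\cdot\|_{C^s}$ be the H\"older norm, taken as the maximum of the sup norms of the derivatives of order less than $s$ and the H\"older constants of the highest ones. The class $\cP(\alpha,\beta,\gamma)$ consists of the distributions that satisfy the following (Condition A).
\begin{enumerate}
\item[(A1)] The density of $X$ and the conditional density $\pi(w\mid x)$ of $W$ take values in $[1/B,B]$.
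\item[(A2)] $\|f^*\|_{C^\alpha}\le B$. If $\beta>0$, also $\sup_w\|\pi(w\mid\cdot)\|_{C^\beta}\le B$.
\item[(A3)] $\tau^*(x,w)=\sum_{j=1}^p h_j(x_j,w)$, where $\|h_j\|_{C^\gamma}\le B$ and $\int h_j(x_j,w)\,dw=0$.
\end{enumerate}
Condition (A3) is the additive heterogeneity of Shin et al.\ (2024). They assume no smoothness of $\pi$, which corresponds to $\beta=0$. We let $\gamma=\infty$ denote the partially linear model, in which $\tau^*=\sum_k\theta_k(w_k-1/2)$ with $|\theta_k|\le B$. The minimax rates for $f^*$ and for $\tau^*$, when the other is known, are
\[
\epsilon_{nf}=n^{-\alpha/(2\alpha+p)},\qquad \epsilon_{nh}=n^{-\gamma/(2\gamma+q+1)},
\]
with $\epsilon_{nh}=n^{-1/2}$ if $\gamma=\infty$.

\subsection{Regression and Treatment Effect Losses}

We measure regression error in the empirical norm $\|\mu\|_n^2=n^{-1}\sum_i\mu(X_i,W_i)^2$. For the effect we use the seminorm $d_n$ defined by
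\begin{equation}\label{eq:dn}
\begin{split}
d_n(\mu)^2&=\frac1n\sum_{i=1}^n\int\{\mu(X_i,w)-\mu(X_i,W_i)\}^2dw\\
&=\|\tau_\mu\|_n^2+\frac1n\sum_{i=1}^n\int\tau_\mu(X_i,w)^2dw .
\end{split}
\end{equation}
Thus $d_n(\mu-\mu^*)$ is the root mean squared error in the effect of moving a unit from its observed exposure to a new one. It is at most twice the sup norm error in $\tau_{w_0}(x,w)=\mu(x,w)-\mu(x,w_0)$, for any reference level $w_0$. For a distribution $P$ with regression $\mu^*$, put
\[
G_P(\epsilon,r)=\{\mu:\ \|\mu-\mu^*\|_n\le\epsilon,\ d_n(\mu-\mu^*)\le r\}.
\]

\subsection{Variable Importance Measures}

The average effect is $\bar\tau_{w,w_0}=\E_X\{\tau_{w_0}(X,w)\}$. The MTE-VIM of Shin et al.\ (2024) is $\psi_j=1-\phi_j/\phi$, where
\[
\phi=\E_W[\Var_X\{\tau_{w_0}(X,W)\}],\qquad
\phi_j=\E_W\big(\Var_{X_{-j}}[\E_{X_j\mid X_{-j}}\{\tau_{w_0}(X,W)\}]\big).
\]
We take these moments under the true marginal distributions of $X$ and $W$, and regard $\bar\tau_{w,w_0}$, $\phi$ and $\psi_j$ as functions of $\mu$.

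\section{Estimation Issues}

A prior $\Pi$ is a $\sigma$-finite measure on a family of bounded functions $\mu$, with $\mu(x,w)$ jointly measurable in $(\mu,x,w)$. The posterior is proportional to $\exp[-\frac12\sum_i\{Y_i-\mu(X_i,W_i)\}^2]\,\Pi(d\mu)$. If it cannot be normalized, we set all posterior probabilities to zero. A sequence of priors \emph{attains} the pair of rates $(\epsilon_n,r_n)$ if, for every $M_n\to\infty$,
\[
\inf_{P\in\cP(\alpha,\beta,\gamma)}\E_P\,\Pi\{G_P(M_n\epsilon_n,M_nr_n)\mid\cD\}\to1 .
\]

Following the terminology of Linero (2024), we call a prior \emph{ignorable} if it does not depend on the observed exposures or outcomes. It may depend on $n$, on $X_1,\dots,X_n$ and on $(\alpha,\beta,\gamma,B)$. It may have any hierarchical structure, and any dependence between $f_\mu$ and $\tau_\mu$. A joint model for outcomes and exposures, with independent priors on $\mu$ and $\pi$, gives a posterior of this form for $\mu$.

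\subsection{SoftBART}\label{sec:softbart}

Our main example is the prior in Theorem 1 of Shin et al.\ (2024). It sets $\mu=c+f(x)+g(w)+h(x,w)$, where $f$, $g$ and $h$ are independent SoftBART ensembles (Linero and Yang, 2018). An ensemble is a sum of $T$ trees in which a split of a variable $t$ at $t_0$ is replaced by the logistic gate $1/\{1+e^{-\lambda(t-t_0)}\}$. We use the following part of their Condition P, together with the usual priors on tree shapes and cut points. The constants are positive and do not depend on $n$.
\begin{enumerate}
\item[(P1)] $\Pi(T=t)\propto\exp(-C t\log t)$.
\item[(P2)] Each ensemble has one inverse bandwidth $\lambda>0$. Its density is bounded below on some interval, and $\Pi(\lambda\ge t)\le C\exp(-t^{c_1})$.
\item[(P3)] The leaf values are i.i.d. Their density is bounded below near zero, and their absolute values exceed $t$ with probability at most $C\exp(-t^{c_1})$. We give $c$ an independent prior of the same kind.
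\item[(P4)] The depth of the trees is bounded. Every shape of depth at most two, with any splitting variables, has positive probability, and cut points are uniform.
\end{enumerate}

\subsection{Series Priors with and without the Exposures}

Let $m=\lceil\gamma\rceil$, with $m=1$ if $\gamma=\infty$, and let $L$ and $J$ be powers of two. Let $V_L$ be the space of functions of $x$ that are polynomials, of degree at most $m+\lceil\alpha+\beta\rceil$ in each variable, on each of the $L^p$ cubes of side $1/L$. Let $T_J$ be the space of sums $\sum_jt_j(x_j,w)$ in which $\int t_j\,dw=0$ and $t_j$ is a polynomial, of degree at most $m$ in each variable, on each of the $J^{q+1}$ cubes of side $1/J$. The \emph{series prior} is Lebesgue measure on $V_L+T_J$. It is ignorable.

For $t\in T_J$, let $H_Lt\in V_L$ be the least squares fit of $t(X_i,W_i)$ on $X_i$, of minimum norm if it is not unique. The \emph{augmented prior} is Lebesgue measure on
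\[
V_{L_0}+H_LT_J+T_J,\qquad L_0\le L .
\]
It uses a coarse model for the prognostic function, and adds one regressor for each basis function of the effect. This is a nonparametric form of the device of Mundlak (1978), and is close in spirit to the use of an estimated propensity score as a covariate by Hahn et al.\ (2020). It depends on the exposures, but requires no estimate of their joint density.

\section{Posterior contraction rates}

Our main result is the following lower bound, which we prove in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\epsilon_{nf}\le\epsilon_n\le(\log n)^{-2}$, and suppose that
\[
r_n=\frac{(n\epsilon_n^2\log^2n)^{-(\alpha+\beta)/p}}{\log n}
\]
satisfies $r_n\ge n^{-1/2}$. For every sequence of ignorable priors there are $P_n\in\cP(\alpha,\beta,\gamma)$ such that
\[
\liminf_{n\to\infty}P_n\Big[\Pi\{G_{P_n}(\epsilon_n,r_n)\mid\cD\}\le e^{-nr_n^2}\Big]\ge\frac12 .
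\]
Under $P_n$ the covariates are uniform, and the effect is homogeneous and linear in one exposure.
\end{theorem}

The lower bound for the effect grows as the regression rate improves. The next result shows that this dependence is correct. It is stated under
\begin{equation}\tag{R}
\beta=0\qquad\text{or}\qquad\gamma\ge\alpha+\min\{\beta,(p-q-1)/2\},
\end{equation}
which covers every $\alpha$ and $\gamma$ when $\pi$ has no assumed smoothness, and every $\alpha$ and $\beta$ in the partially linear model. We take $J\asymp n^{1/(2\gamma+q+1)}$, and lower it to $L$ if $\beta>0$ and it exceeds $L$.

\begin{theorem}\label{thm:upper}
Suppose that \textup{(R)} holds.
\begin{enumerate}
\item[(i)] If $\max(\epsilon_{nf},\epsilon_{nh})\le\epsilon_n\le(\log n)^{-2}$, the series prior with $L^p\asymp n\epsilon_n^2$ attains
\[
\big(\epsilon_n,\ \ \epsilon_{nh}+(n\epsilon_n^2)^{-(\alpha+\beta)/p}\big).
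\]
\item[(ii)] The augmented prior with $L_0\asymp n^{1/(2\alpha+p)}$ and $L^p\asymp n/\log^2n$ attains
\[
\big(\max(\epsilon_{nf},\epsilon_{nh}),\ \ \epsilon_{nh}+(n/\log^2n)^{-(\alpha+\beta)/p}\big).
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:upper}, uses the product form of the bias of series estimators found by Donald and Newey (1994). Together the two theorems give the frontier. Write $\epsilon_{nf}=n^{-a_0}$ and $\epsilon_{nh}=n^{-b_0}$.

\begin{corollary}\label{cor}
Suppose that \textup{(R)} holds and $0<a\le\min(a_0,b_0)$. Some sequence of ignorable priors attains $(n^{-a},n^{-b})$ if and only if
\[
b\le\min\Big\{b_0,\ (1-2a)\frac{\alpha+\beta}{p}\Big\}.
\]
The inequality is necessary even without \textup{(R)}.
\end{corollary}

Suppose that the effect is the simpler component, so that $b_0>a_0$. An ignorable prior that is minimax for the regression, even up to logarithms, has an effect exponent of at most $(\alpha+\beta)/(2\alpha+p)$. For $\beta=0$ this equals $a_0$. The effect is then learned no faster than the prognostic function, however the components are separated and shrunk. In the partially linear model, a regression-optimal ignorable prior can have a root-$n$ posterior for the coefficients if and only if $\beta\ge p/2$, no matter how large $\alpha$ is. The augmented prior needs only $\alpha+\beta>p/2$.

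For an illustration, take $p=12$ and $q=7$, as in the Medicare study of Shin et al.\ (2024), and $(\alpha,\beta,\gamma)=(4,0,6)$. The augmented prior attains the two minimax rates, $n^{-1/5}$ for the regression and $n^{-3/10}$ for the effect. An ignorable prior with regression rate $n^{-1/5}$ has effect exponent at most $1/5$. One with effect rate $n^{-3/10}$ has regression exponent at most $1/20$.

\section{Consequences for variable importance}

Theorem~\ref{thm:lower} says that the posterior misses the true effect. For SoftBART we can also say where it goes. Fix two exposure levels $w$ and $w_0$ that differ in their first coordinate.

\begin{theorem}\label{thm:vim}
Let $p\ge2$, $\alpha>0$ and $0\le\beta<p/2$, and fix a SoftBART prior that satisfies \textup{(P1)--(P4)}. There are distributions $P_n$, with independent uniform covariates and
\[
\psi_1(\mu^*)=1,\qquad\psi_2(\mu^*)=0,\qquad\phi(\mu^*)^{1/2}\asymp(n\log^2n)^{-(\alpha+\beta)/(2\alpha+p)},
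\]
which for each finite $\gamma$ belong to $\cP(\alpha,\beta,\gamma)$ for large $n$, such that the following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\mu$ is drawn from the SoftBART posterior, then
\[
\psi_1(\mu)\to0,\qquad\psi_2(\mu)\to1,\qquad\bar\tau_{w,w_0}(\mu)/\bar\tau_{w,w_0}(\mu^*)\to-1 .
\]
\item[(ii)] If $\mu$ is drawn from the posterior of Theorem~\ref{thm:upper}(ii), with $\gamma$ finite and sufficiently large, then these limits are $1$, $0$ and $1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:vim}. In this example all confounders are measured, overlap is strong, and heterogeneity is additive. Even so, the SoftBART posterior reports a harmful exposure as protective. The test of $\psi_1=\psi_2$ based on a credible interval rejects in the wrong direction with probability tending to one. By part (ii), the same data suffice to answer both questions correctly.

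\section{Discussion}

A fast contraction rate for the outcome regression is often offered as evidence for a Bayesian causal method. For ignorable priors it also implies a lower bound on the causal error. To get below that bound with an ordinary posterior, one must either undersmooth the regression or let the prior depend on the exposure mechanism. This is not specific to continuous exposures. The proof of Theorem~\ref{thm:lower} applies to a binary treatment if $dw$ is the uniform distribution on $\{0,1\}$, with $\int v^2=1$ in place of $1/3$.

Our results have limitations. They concern sequences of unfavorable distributions, and do not show that the findings of any particular study are wrong. The upper and lower bounds differ by logarithms, and we have not shown that the lower bound is attained when (R) fails. The priors in Theorem~\ref{thm:upper} use the smoothness indices, and we do not claim that the effect rate in part (ii) is minimax when its second term dominates. Like the theory of Shin et al.\ (2024), ours takes the error variance as known and treats SoftBART without targeted smoothing. Finally, Theorem~\ref{thm:lower} does not cover empirical Bayes methods or corrections applied after sampling.

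\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In the appendices $n$ is large, and ``with high probability'' means with probability tending to one. The constant $C$ may change from line to line. It depends only on $(p,q,\alpha,\beta,\gamma,B)$ and, in Appendix~\ref{app:vim}, on the prior. We write $X$, $W$ and $Y$ for the whole samples.

\subsection{Two families of distributions}

Write $\epsilon=\epsilon_n$, $r=r_n$ and $\Lambda=\sqrt{\log n}$. Put $L=\lceil(n\epsilon^2\Lambda^4)^{1/p}\rceil$ and $K=L^p$. Divide $[0,1]^p$ into $K$ cubes indexed by $k\in\{0,\dots,L-1\}^p$, and let $I_k$ be the set of units with $X_i$ in cube $k$. Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^p$ and $0\le\varphi\le1$, and let $\kappa=\int\varphi^2$. For $\xi\in\{-1,1\}^K$ define
\begin{gather*}
S_\xi(x)=\sum_k\xi_k\varphi(Lx-k),\qquad v(w)=2w_1-1,\\
\rho=c_0L^{-\alpha},\qquad\delta=c_0L^{-\beta},\qquad u=\kappa\rho\delta/2 .
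\end{gather*}
For $s=\pm1$, let $P^s_\xi$ have uniform covariates and
\[
\pi_\xi(w\mid x)=1+\delta S_\xi(x)v(w),\qquad \mu^*(x,w)=s\{uv(w)-\rho S_\xi(x)\}.
\]
If $c_0\le1/4$ is small enough, these distributions are in $\cP(\alpha,\beta,\gamma)$. Perturbing two nuisance functions with common signs follows Robins et al.\ (2009). In contrast with their construction, each cube here contains many units, and we do not need the two families to be statistically close.

Let $\mathbb P^s$ be the law of $(\xi,X,W,Y)$ when $\xi$ is uniform and the sample is drawn from $P^s_\xi$. Put $\vartheta=u\Lambda\sqrt{n/K}$. The hypotheses give
\begin{equation}\label{eq:sizes}
\begin{gathered}
r\le u\le\rho\le\epsilon,\qquad u\asymp r\Lambda^2,\qquad nu^2\to\infty,\\
n\epsilon^2\Lambda^4\le K\le Cn/\Lambda^4,\qquad u\Lambda\le\vartheta\le u/(\epsilon\Lambda).
\end{gathered}
\end{equation}

\subsection{A coupling that changes few exposures}

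\begin{lemma}\label{lem:couple}
There is a coupling of $(\xi,X,W,Y)\sim\mathbb P^{+}$ and $(\xi',X,W',Y)\sim\mathbb P^{-}$, with the same $X$ and $Y$, that has the following properties. Let $\cF=\sigma(\xi,X,W,Y)$ and $F_k=1\{\xi_k\ne\xi'_k\}$. On an event $E$ of high probability that is determined by $(X,Y)$, we have $\max_i|Y_i|\le3\Lambda$, $\|Y\|_n\le2$, and:
\begin{enumerate}
\item[(i)] $\delta\Pr(F_k=1\mid\cF)\le C\vartheta$ for every $k$.
\item[(ii)] Given $\cF$ and $\xi'$, the $W'_i$ are independent. For $i\in I_k$, the law of $W_i'$ is an atom at $W_i$ plus a measure with density $F_k\delta\nu_i(w)+O(u\Lambda)$, uniformly in $i$ and $w$. Here $0\le\nu_i\le6$, and $\nu_i$ is determined by $(\xi,X,W)$.
\end{enumerate}
The same statements hold with primed and unprimed variables exchanged.
\end{lemma}

\begin{proof}
Replacing $\xi$ by $-\xi$ and every $W_{i1}$ by $1-W_{i1}$ turns $\mathbb P^+$ into $\mathbb P^-$. Hence $(X,Y)$ has the same law under both. The likelihood factors over the cubes, so under $\mathbb P^s$ the $\xi_k$ are independent given $(X,Y)$, with means of the form $sm_k$.

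We first bound $m_k$, working under $\mathbb P^+$. Given $X_i$ in cube $k$ and $\xi_k=1$, we have $Y_i=U_i+e_i$, where $|U_i|\le2\rho$ and $U_i$ is independent of $e_i$. Given $\xi_k=-1$, the law of $U_i$ is reflected about zero. Therefore
\[
m_k=\tanh\Big\{\frac12\sum_{i\in I_k}\chi_i(Y_i)\Big\},\qquad
\chi_i(y)=\log\frac{\E\exp(yU_i-U_i^2/2)}{\E\exp(-yU_i-U_i^2/2)},
\]
where the expectations are given $X_i$ and $\xi_k=1$. Each $\chi_i$ is odd and $4\rho$-Lipschitz. Thus $|\chi_i(Y_i)-\chi_i(e_i)|\le8\rho^2$. Given $X$, the $\chi_i(e_i)$ are independent, symmetric and bounded by $4\rho|e_i|$. By (\ref{eq:sizes}) and a binomial tail bound, $\max_k|I_k|\le2n/K$ with high probability. A sub-Gaussian union bound and $\rho^2n/K\le1$ then give, with high probability,
\[
\max_k|m_k|\le C\rho\Lambda\sqrt{n/K}.
\]
Let $E$ be the event that this bound and the two bounds on $Y$ hold. Outside $E$, use the conditionally independent coupling given $(X,Y)$.

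On $E$, couple $\xi_k$ and $\xi_k'$ maximally, independently over $k$. Given either sign, they differ with probability at most $2|m_k|$. Under $\mathbb P^s$ and given $(\xi,X,Y)$, the $W_i$ are independent, with densities proportional to
\[
\pi_\xi(w\mid X_i)\exp\big[uv(w)\{sY_i+\rho S_\xi(X_i)\}-u^2v(w)^2/2\big].
\]
Call these densities $\pi_i$ for $(s,\xi)=(1,\xi)$ and $\pi_i'$ for $(-1,\xi')$. On $E$ they are uniformly within $\eta=Cu\Lambda$ of $\pi_\xi(\cdot\mid X_i)$ and $\pi_{\xi'}(\cdot\mid X_i)$, and $\eta=o(\delta)$. For $i\in I_k$ put
\[
c_i(w)=\begin{cases}\pi_\xi(w\mid X_i)-\eta,&F_k=0,\\ 1-2\delta,&F_k=1.\end{cases}
\]
Then $0\le c_i\le\min(\pi_i,\pi'_i)$. Draw the pairs $(W_i,W_i')$ independently from the law that puts mass $c_i(w)\,dw$ on the diagonal and otherwise has density
\[
\frac{\{\pi_i(w)-c_i(w)\}\{\pi_i'(w')-c_i(w')\}}{1-\int c_i}.
\]
Its marginals are $\pi_i$ and $\pi'_i$. The displayed density is at most $4\eta$ if $F_k=0$. If $F_k=1$, it equals
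\[
\tfrac12\delta\{2+S_\xi(X_i)v(w)\}\{2-S_\xi(X_i)v(w')\}+O(\eta).
\]
Dividing by $\pi_i(W_i)$ gives (ii), with
\[
\nu_i(w')=\frac{\{2+S_\xi(X_i)v(W_i)\}\{2-S_\xi(X_i)v(w')\}}{2\pi_\xi(W_i\mid X_i)} .
\]
Given $(\xi,X,Y)$, the vector $W$ is independent of $\xi'$. So $\Pr(F_k=1\mid\cF)\le2|m_k|$, which gives (i). The construction is symmetric in the two samples.
\end{proof}

\subsection{A bound on overfitting}

Let $\cD$ and $\cD'$ be the two coupled samples. Since they share $X$, an ignorable prior is the same for both. Let $\ell(\mu)$ and $\ell'(\mu)$ be their log likelihoods. Let $G$ and $G'$ be the sets $G_P(\epsilon,r)$ for the two samples and their respective true regressions, and put $\omega=\Pi(G\mid\cD)$ and $\omega'=\Pi(G'\mid\cD')$. When these are positive, let $Q$ and $Q'$ be the posteriors conditioned on $G$ and $G'$.

For $\mu\in G$, write $\tau_\mu=uv+R$, so that $d_n(R)\le r$. Define
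\[
b_i(\mu)=\int\{R(X_i,w)-R(X_i,W_i)\}\nu_i(w)\,dw,\qquad
A(\mu)=\sum_k\Big|\sum_{i\in I_k}Y_ib_i(\mu)\Big|.
\]
Then $\sum_ib_i(\mu)^2\le36nr^2$. The next lemma takes the place of an entropy condition on the prior.

\begin{lemma}\label{lem:overfit}
With high probability, either $\omega=0$ or $\int A\,dQ\le24r\sqrt{Kn}$.
\end{lemma}

\begin{proof}
Condition on $(\xi,X,W)$, which fixes $\Pi$, $G$ and the $b_i$. The likelihood is bounded below on $G$, so $\omega=0$ unless $0<\Pi(G)<\infty$. In that case let $\Pi_G$ be the normalized restriction of $\Pi$ to $G$, and let $\cL(\mu)=\exp\{\ell(\mu)-\ell(\mu^*)\}$. By Jensen's inequality,
\[
\int\cL\,d\Pi_G\ge\exp(Z-n\epsilon^2/2),
\]
where $Z$ is a centered normal variable with variance at most $n\epsilon^2$. Since $n\epsilon^2=o(K)$, the right side exceeds $e^{-K}$ with high probability.

Next let $t=\sqrt K/(6r\sqrt n)$. Then $tA(\mu)$ is the maximum of $2^K$ linear forms in $Y$, each with coefficient vector of Euclidean norm at most $\sqrt K$. Weighting by $\cL(\mu)$ changes the mean of $Y$ to the vector of values of $\mu$, and $\|\mu\|_n\le3\epsilon$ on $G$. Hence
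\[
\E\{\cL(\mu)e^{tA(\mu)}\}\le2^K\exp(3\epsilon\sqrt{Kn}+K/2)\le e^{2K}.
\]
By Fubini's theorem and Markov's inequality, $\int\cL e^{tA}d\Pi_G\le e^{3K}$ with high probability. On both events $\int e^{tA}dQ\le e^{4K}$, and Jensen's inequality gives $\int A\,dQ\le4K/t$.
\end{proof}

\subsection{Comparing the two posteriors}

We now show that a posterior that is accurate for one sample must fit the other sample better than its own.

\begin{lemma}\label{lem:drift}
On the event $\omega>0$, we have $\int(\ell'-\ell)\,dQ=\frac23nu^2+o_P(nu^2)$. On the event $\omega'>0$, the same holds for $\int(\ell-\ell')\,dQ'$.
\end{lemma}

\begin{proof}
We may work on $E$. A subscript $i$ denotes evaluation at $(X_i,W_i)$, and an added prime denotes evaluation at $(X_i,W'_i)$. For $\mu\in G$, with $f=f_\mu$ and $\tau=\tau_\mu$, we have $\ell'-\ell=\Delta_1-\Delta_2+\Delta_3$, where
\begin{gather*}
\Delta_1=u\sum_iY_i(v_i'-v_i),\qquad \Delta_3=\sum_iY_i(R_i'-R_i),\\
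\Delta_2=\sum_i\big\{f_i(\tau'_i-\tau_i)+\tfrac12(\tau_i'^2-\tau_i^2)\big\}.
\end{gather*}

\emph{First term.} We have $\int v=\int v^3=0$ and $\int v^2=1/3$. So under $P_\xi^s$,
\[
\E\{Y_iv(W_i)\}=s(u-\kappa\rho\delta)/3=-su/3 .
\]
Chebyshev's inequality, applied to each sample separately, gives $\Delta_1=\frac23nu^2+O_P(u\sqrt n)$. The remainder is $o_P(nu^2)$.

\emph{Second term.} By Lemma~\ref{lem:couple}, the law of $W_i'$ given $\cF$ is an atom at $W_i$ plus a measure with density at most $C\vartheta$. By (\ref{eq:dn}), on $G$ we have $\|f\|_n\le\epsilon+r+\rho\le3\epsilon$ and $d_n(\mu)\le r+2u\le3u$. The Cauchy--Schwarz inequality and (\ref{eq:sizes}) give
\[
\E(|\Delta_2|\mid\cF)\le C\vartheta n\{\|f\|_nd_n(\mu)+d_n(\mu)^2\}\le C\vartheta n\epsilon u\le Cnu^2/\Lambda .
\]
Since $Q$ is $\cF$-measurable, $\int|\Delta_2|\,dQ=o_P(nu^2)$.

\emph{Third term.} The integral $\int\Delta_3\,dQ$ is $\Delta_3$ evaluated at $\bar R=\int R\,dQ$. This function is $\cF$-measurable, and $d_n(\bar R)\le r$ by convexity. Given $\cF$ and $\xi'$, the integral is a sum of independent terms, with variance at most $C\Lambda^2nr^2=o(n^2u^4)$. By Lemma~\ref{lem:couple}(ii) and $\|Y\|_n\le2$, its conditional mean is
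\[
\delta\sum_kF_k\int\sum_{i\in I_k}Y_ib_i(\mu)\,Q(d\mu)+O(u\Lambda nr).
\]
By Lemma~\ref{lem:couple}(i), the expected absolute value of the first part, given $\cF$, is at most $C\vartheta\int A\,dQ$. By Lemma~\ref{lem:overfit}, this is at most $C\vartheta r\sqrt{Kn}=Cu\Lambda nr$ with high probability. Finally, $u\Lambda nr\asymp nu^2/\Lambda$. Hence $\int\Delta_3\,dQ=o_P(nu^2)$.

For the second assertion exchange the samples. Now $\tau=-uv+R$ on $G'$, so the first term is $-u\sum_iY_i(v_i-v_i')=\Delta_1$. The other bounds, including Lemma~\ref{lem:overfit}, are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=\int e^{\ell}d\Pi$ and $N'=\int e^{\ell'}d\Pi$. If $\omega\omega'>0$, both are positive and finite. Because the prior is common to the two samples, Jensen's inequality gives
\[
\frac{N'}{N}\ge\omega\exp\int(\ell'-\ell)\,dQ,\qquad
\frac{N}{N'}\ge\omega'\exp\int(\ell-\ell')\,dQ'.
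\]
These are the Gibbs--Bogoliubov inequalities, restricted to $G$ and $G'$. Multiplying them and using Lemma~\ref{lem:drift}, we find that $\omega\omega'\le e^{-nu^2}$ with high probability. This bound is trivial when $\omega\omega'=0$. Hence
\[
\Pr(\omega\le e^{-nu^2/2})+\Pr(\omega'\le e^{-nu^2/2})\ge1-o(1).
\]
One of the two probabilities is at least $1/2-o(1)$. It is an average over the signs, so the same bound holds under some $P_\xi^s$. Since $u^2/2\ge r^2$, the theorem follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{app:upper}

Let $\|\cdot\|_2$ be the Lebesgue $L_2$ norm on $[0,1]^{p+q}$, and let $\langle\cdot,\cdot\rangle_n$ be the inner product of $\|\cdot\|_n$.

\begin{lemma}\label{lem:norm}
Let $V$ be a nonrandom finite-dimensional space on which $\|g\|_\infty^2\le M\|g\|_2^2$, with $M=o(n/\log n)$. With high probability, uniformly under \textup{(A1)}, every $g\in V$ satisfies
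\[
C^{-1}\|g\|_2\le\|g\|_n\le C\|g\|_2,\qquad\frac1n\sum_i\int g(X_i,w)^2dw\le C\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Take $n$ independent positive semidefinite $d\times d$ matrices of norm at most $M$, whose expected sum has eigenvalues in $[n/B^2,nB^2]$. Then their sum has eigenvalues in $[n/(2B^2),2nB^2]$ with probability at least $1-2d\exp\{-n/(8B^2M)\}$.

If $z(x,w)$ is the vector formed by an orthonormal basis of $V$, then $|z|^2\le M$, and so $\dim V\le M$. Apply the inequality to the matrices $zz^\top(X_i,W_i)$ and to the matrices $\int zz^\top(X_i,w)\,dw$.
\end{proof}

In what follows, $J^{-\gamma}$ is read as zero when $\gamma=\infty$.

\begin{lemma}\label{lem:series}
Suppose that $L^p+J^{q+1}=O(n/\log^2n)$, and that $\beta=0$ or $J\le L$. Let $U$ be a space determined by $(X,W)$ with $V_{L_0}+H_LT_J\subset U\subset V_L$. Draw $\mu$ from the posterior under Lebesgue measure on $U+T_J$, and put
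\[
r=L^{-\alpha-\beta}+J^{-\gamma}+\sqrt{J^{q+1}/n}.
\]
Then, uniformly over $\cP(\alpha,\beta,\gamma)$,
\begin{gather*}
d_n(\mu-\mu^*)=O_P(r),\qquad\|\tau_\mu-\tau^*\|_\infty=O_P(J^{(q+1)/2}r),\\
\|\mu-\mu^*\|_n=O_P\Big(L_0^{-\alpha}+J^{-\gamma}+\sqrt{(\dim U+J^{q+1})/n}\Big).
\end{gather*}
\end{lemma}

\begin{proof}
Every $t\in T_J$ is a sum $t_0(w)+\sum_jt_j(x_j,w)$ of piecewise polynomials with $\int t_j\,dx_j=0$ for $j\ge1$. These terms are orthogonal in $L_2$, so $\|t\|_\infty^2\le CJ^{q+1}\|t\|_2^2$. The spaces $V_L$ and $T_J$ are also orthogonal in $L_2$. Thus Lemma~\ref{lem:norm} applies to $V_L+T_J$ with $M=C(L^p+J^{q+1})$. We work on its event and identify functions with their vectors of sample values. For $t\in T_J$ we have $d_n(t)\le C\|t\|_2$ and
\begin{equation}\label{eq:re}
\|t\|_2\le\|t-H_Lt\|_2\le C\|t-H_Lt\|_n .
\end{equation}

A posterior draw is the orthogonal projection of $Y+Z$ onto $U+T_J$, where $Z$ is an independent standard normal vector. Piecewise Taylor expansion approximates $f^*$ by an element of $V_{L_0}$ within $CL_0^{-\alpha}$ in sup norm. After centering in $w$, it also gives $t^*\in T_J$ with $\|t^*-\tau^*\|_\infty\le CJ^{-\gamma}$. The bound on $\|\mu-\mu^*\|_n$ follows.

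Let $\widetilde H$ be the orthogonal projection onto $\widetilde T=(I-H_L)T_J$. Since $H_LT_J\subset U\subset V_L$, the space $U+T_J$ is the orthogonal sum of $U$ and $\widetilde T$. Therefore $(I-H_L)\tau_\mu=\widetilde H(Y+Z)$, and
\begin{equation}\label{eq:fwl}
(I-H_L)(\tau_\mu-t^*)=\widetilde Hf^*+\widetilde H(\tau^*-t^*)+\widetilde H(e+Z).
\end{equation}
The last two terms have empirical norms $O(J^{-\gamma})$ and $O_P(\sqrt{J^{q+1}/n})$.

For the first term put $f^\perp=(I-H_L)f^*$. It depends only on $X$, and $\|f^\perp\|_n\le CL^{-\alpha}$. By (\ref{eq:re}),
\[
\|\widetilde Hf^*\|_n\le C\sup\{|\langle t,f^\perp\rangle_n|:\ t\in T_J,\ \|t\|_2\le1\}.
\]
Let $\bar t(x)=\int t(x,w)\pi(w\mid x)\,dw$. For an orthonormal basis $(t_l)$ of $T_J$, conditional independence of the $W_i$ gives
\[
\E\Big(\sum_l\langle t_l-\bar t_l,f^\perp\rangle_n^2\,\Big|\,X\Big)\le CJ^{q+1}\|f^\perp\|_n^2/n .
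\]
So replacing $t$ by $\bar t$ changes the supremum by $O_P(\sqrt{J^{q+1}/n})$.

If $\beta>0$, let $\pi_L(w\mid\cdot)$ be the piecewise Taylor polynomial of $\pi(w\mid\cdot)$ on the cubes of side $1/L$. If $\beta=0$, let $\pi_L=0$. In both cases $|\pi-\pi_L|\le CL^{-\beta}$. Also $\int t\pi_L\,dw\in V_L$, where we use $J\le L$ if $\beta>0$. As $f^\perp$ is orthogonal to $V_L$, Lemma~\ref{lem:norm} gives
\[
|\langle\bar t,f^\perp\rangle_n|\le CL^{-\beta}\|t\|_2\|f^\perp\|_n\le CL^{-\alpha-\beta}\|t\|_2 .
\]
By (\ref{eq:re}) and (\ref{eq:fwl}), $\|\tau_\mu-t^*\|_2=O_P(r)$. This yields the two remaining bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In both parts $L\gtrsim n^{1/(2\alpha+p)}$. We claim that
\[
J^{-\gamma}+\sqrt{J^{q+1}/n}\le C(\epsilon_{nh}+L^{-\alpha-\beta}).
\]
This is clear unless $J$ has been lowered to $L$. In that case (R) gives one of two alternatives. If $\gamma\ge\alpha+\beta$, then $J^{-\gamma}\le L^{-\alpha-\beta}$. If $2\gamma+q+1\ge2\alpha+p$, then $J$ was lowered by at most a constant factor. The claim holds in both cases. Now apply Lemma~\ref{lem:series}, with $L_0=L$ and $U=V_L$ for part (i), and with $U=V_{L_0}+H_LT_J$ for part (ii). In each case $\dim U\le C(L_0^p+J^{q+1})$.
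\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency is Theorem~\ref{thm:upper}(i). A posterior that contracts at a given rate yields an estimator with that rate. So $b\le b_0$ is necessary, by the classical minimax bound for $\gamma$-smooth regression in $q+1$ variables (Stone, 1982), or by the parametric bound if $\gamma=\infty$. Here one takes $f^*=0$, a uniform design, and bumps in $(x_1,w)$ that integrate to zero in $w$. On the span of these bumps, $d_n$ and $\|\cdot\|_2$ are equivalent by Lemma~\ref{lem:norm}.

Suppose now that $(1-2a)(\alpha+\beta)/p<b\le b_0$. Apply Theorem~\ref{thm:lower} with $\epsilon_n=n^{-a}\log n$. Then $r_n\ge n^{-b}\log n\ge n^{-1/2}$ for large $n$, and the definition of attainment fails for $M_n=\log n$.
\end{proof}

\section{Proof of Theorem \ref{thm:vim}}\label{app:vim}

\subsection{Construction}

Let $\lambda_0$ be an interior point of the interval in (P2) for the ensemble $h$. Put $\sigma(t)=1/\{1+e^{-\lambda_0(t-1/2)}\}$, and redefine $v(w)=2\sigma(w_1)-1$, so that $\int v=0$. Take a smooth $\varphi$ with compact support in $(-1,1)^p$ and $\sum_{k\in\mathbb Z^p}\varphi(\cdot-k)^2=1$. Let $S_\xi(x)=\sum_k\xi_k\varphi(Lx-k)$, with independent uniform signs. Then $\E_\xi S_\xi=0$ and $\E_\xi S_\xi^2=1$ at every point. Set
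\[
L=\lceil(n\log^2n)^{1/(2\alpha+p)}\rceil,\qquad\rho=c_0L^{-\alpha},\qquad\delta=c_0L^{-\beta},\qquad u=\rho\delta .
\]
Let $P_\xi$ have uniform covariates, exposure density $\pi_\xi=1+\delta S_\xi v$, and regression
\[
\mu^*(x,w)=u\sigma(x_1)v(w)-\rho S_\xi(x)\{\sigma(x_1)+\sigma(x_2)\}.
\]
For small $c_0$ we have $1/2\le\pi_\xi\le3/2$, and Condition A holds for each finite $\gamma$ once $n$ is large. We show that the SoftBART posterior concentrates near
\[
\mu^\dagger(x,w)=-u\sigma(x_2)v(w).
\]
The difference $\zeta=\mu^*-\mu^\dagger=\{\sigma(x_1)+\sigma(x_2)\}(uv-\rho S_\xi)$ satisfies
\begin{equation}\label{eq:zeta}
|\zeta|\le C\rho,\qquad\E_\xi\{\zeta(x,w)\pi_\xi(w\mid x)\}=0\quad\text{for all }(x,w).
\end{equation}
Until we fix $\xi$ at the end, probabilities include the random signs.

\begin{lemma}\label{lem:mgf}
There is $\eta=O(\log^{-2}n)$ such that every bounded measurable $D$ satisfies
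\[
\E\exp\{n\langle e+\zeta,D\rangle_n-(\tfrac12+\eta)n\|D\|_n^2\}\le1 .
\]
\end{lemma}

\begin{proof}
Take $\eta=C'(\rho+n\rho^2L^{-p})$ with $C'$ large. After integrating out $e$, we must bound the expectation of $\exp\sum_i(\zeta D-\eta D^2)(X_i,W_i)$. Since $\eta\ge|\zeta|$, a summand is nonpositive where $|D|>1$. We may therefore replace $D$ by zero there and assume that $|D|\le1$.

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\exp(\zeta D-\eta D^2)\le1+\zeta D-\eta D^2/2$. Thus the expectation given $\xi$ is at most
\[
\exp(n\Gamma-n\eta\|D\|_2^2/4),\qquad\Gamma=\iint D\zeta\pi_\xi\,dw\,dx .
\]
Split $\Gamma$ into the integrals $\Gamma_k$ over the $L^p$ cubes in $x$. By (\ref{eq:zeta}), $\Gamma_k$ has mean zero, and $\Gamma_k^2$ is at most $C\rho^2L^{-p}$ times the integral of $D^2$ over that cube and all $w$. It depends only on the signs at the corners of the cube. Cubes whose indices agree modulo two have no common corner. H\"older's inequality over these $2^p$ classes, and Hoeffding's lemma within each class, give
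\[
\E e^{n\Gamma}\le\exp(Cn^2\rho^2L^{-p}\|D\|_2^2)\le\exp(n\eta\|D\|_2^2/4). \qedhere
\]
\end{proof}

\subsection{Properties of the prior}

We use sieves of the kind introduced for SoftBART by Linero and Yang (2018), at every level of complexity.

\begin{lemma}\label{lem:sieve}
Under \textup{(P1)--(P4)}, $\Pi(\|\mu-\mu^\dagger\|_\infty\le1/n)\ge n^{-C}$. There are also increasing sets $\cS_k$ such that, for all sufficiently large $k\le n$:
\begin{enumerate}
\item[(i)] $\Pi(\cS_k^c)\le e^{-k}$;
\item[(ii)] $\cS_k$ has a $1/n$-net in sup norm with at most $e^{Ck\log n}$ points;
\item[(iii)] derivatives of order $l$ of elements of $\cS_k$ are bounded by $C_lk^{C(l+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mu^\dagger$ is one soft tree of depth two. It splits $x_2$ and then $w_1$ at $1/2$, with inverse bandwidth $\lambda_0$ and leaves $0$ and $\pm u$. Let $h$ have this shape, and let $f$ and $g$ be single leaves. Require each of the finitely many continuous parameters to be within a small multiple of $1/n$ of its target, which is zero for $c$, $f$ and $g$. This event has prior probability at least $n^{-C}$.

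Let $\cS_k$ be the set on which each ensemble has at most $Mk$ trees, and the inverse bandwidths, the leaves and $c$ are at most $k^M$ in absolute value. For a large constant $M$, the tail conditions and a union bound give (i). There are at most $e^{Ck}$ choices of shapes and splitting variables. Each has at most $Ck$ continuous parameters, in intervals of length at most $2n^M$, and $\mu$ is $n^C$-Lipschitz in these parameters. This gives (ii). Finally, $\mu$ is a sum of at most $Ck$ products of boundedly many gates, and all derivatives of the logistic function are bounded. This gives (iii).
\end{proof}

\subsection{Concentration at the wrong regression}

Write $D=\mu-\mu^\dagger$. The posterior is proportional to $\cL(\mu)\,\Pi(d\mu)$, where
\[
\cL(\mu)=\exp\{n\langle e+\zeta,D\rangle_n-n\|D\|_n^2/2\}.
\]
With high probability $\|e+\zeta\|_n\le1.1$. On this event $\cL\le e^{2n/3}$ everywhere, and $\int\cL\,d\Pi\ge n^{-C}$ by Lemma~\ref{lem:sieve}.

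Apply Lemma~\ref{lem:mgf} to $D/4$. For each fixed $D$, with probability at least $1-e^{-t}$,
\[
n\langle e+\zeta,D\rangle_n\le n\|D\|_n^2/6+4t .
\]
Put $k_0=\lceil\log^2n\rceil$. For $k_0\le k\le n$, take $t$ to be a large multiple of $k\log n$, and take a union bound over all these $k$ and the nets of the $\cS_k$. Passing from a net to the whole sieve, we find that with high probability
\begin{equation}\label{eq:unif}
\log\cL(\mu)\le C_1k\log n-n\|D\|_n^2/4\qquad\text{for all }\mu\in\cS_k,\ k_0\le k\le n .
\end{equation}

Let $k(\mu)$ be the least $k\ge k_0$ with $\mu\in\cS_k$. We bound the integral of $\cL$ against $\Pi$ over three sets.
\begin{enumerate}
\item[(a)] Over the set where $k(\mu)>n$, it is at most $e^{-n/3}$.
\item[(b)] Over the set where $k(\mu)\le n$ and $n\|D\|_n^2>8C_1k(\mu)\log n$, it is at most $e^{-C_1k_0\log n}$, by (\ref{eq:unif}).
\item[(c)] Over the set where $k_0<k(\mu)\le n$ and $n\|D\|_n^2\le8C_1k(\mu)\log n$, Lemma~\ref{lem:mgf} and Fubini's theorem bound its expectation by
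\[
\sum_{k>k_0}\exp\{-(k-1)+8C_1\eta k\log n\}\le Ce^{-k_0/2},
\]
because $\eta\log n\to0$.
\end{enumerate}
All three bounds decay faster than any power of $n$. Hence the posterior probability of the set
\[
\{\mu\in\cS_{k_0}:\ \|D\|_n^2\le C(\log n)^3/n\}
\]
tends to one in probability.

We next pass to the sup norm. Fix a small $\nu>0$ and divide $[0,1]^{p+q}$ into about $n^\nu$ equal cubes. On $\cS_{k_0}$, the derivatives of $D$ of any fixed order are bounded by a power of $\log n$. So $D$ is within $1/n$ of a piecewise polynomial on these cubes, whose degree does not depend on $n$. Lemma~\ref{lem:norm}, applied given $\xi$ to the space of these polynomials, shows that with high probability
\[
\|D\|_\infty\le Cn^{\nu/2}(\|D\|_n+1/n)\le n^{-1/2+\nu}
\]
on the set above. Since $\beta<p/2$, we have $(\alpha+\beta)/(2\alpha+p)<1/2$. We can therefore choose $\nu$ with $n^{-1/2+\nu}=o(u)$. The probability of failure tends to zero on average over $\xi$, and hence along some sequence $\xi_n$. Put $P_n=P_{\xi_n}$. Under $P_n$, a posterior draw satisfies $\|\mu-\mu^\dagger\|_\infty=o_P(u)$.

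\subsection{Importance measures and average effects}

The quantities $\phi^{1/2}$, $\phi_j^{1/2}$ and $|\bar\tau_{w,w_0}|$ are seminorms of $\mu$, and each is at most $2\|\tau_\mu\|_\infty\le4\|\mu\|_\infty$. Suppose that $\tau_\mu=\pm u\sigma(x_l)v(w)$. The covariates are independent and the density of $W$ is at least $1/2$, so
\[
\phi\asymp u^2,\qquad\phi_l=0,\qquad\phi_j=\phi\ \ (j\ne l),\qquad\bar\tau_{w,w_0}=\pm u\{v(w)-v(w_0)\}/2 .
\]
The true regression has $l=1$ and the plus sign, while $\mu^\dagger$ has $l=2$ and the minus sign. Since $v(w)\ne v(w_0)$, this proves part (i) and the statements about $\mu^*$.

For part (ii), take $\gamma\ge\alpha+\beta$, so that (R) holds. Lemma~\ref{lem:series} gives
\[
\|\tau_\mu-\tau^*\|_\infty=O_P\Big[n^{\frac{q+1}{2(2\gamma+q+1)}}\big\{\epsilon_{nh}+(n/\log^2n)^{-(\alpha+\beta)/p}\big\}\Big].
\]
As $\gamma\to\infty$, the exponent of $1/n$ on the right tends to $\min\{1/2,(\alpha+\beta)/p\}$, which exceeds $(\alpha+\beta)/(2\alpha+p)$. For large $\gamma$ the error is thus $o_P(u)$, and the limits are those of the true regression. \qed

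\end{document}
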